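# Sharp Conditions on the Contraction in a Hybrid Gradient-Projection Algorithm with a Strict Pseudocontraction

Claude

*Autonomous unpublished manuscript*

The hybrid gradient-projection algorithm of Ceng and Wen applies a $\rho$-contraction $Q$ inside a $k$-strict pseudocontraction, and their convergence theorem requires $k<(1-2\rho)/(2-2\rho)$. We ask whether $k$ and $\rho$ really constrain each other. We assume that a common solution exists, that the step sizes and weights satisfy standard bounds, and that the viscosity weights vanish and are not summable. If the damping dominates the viscosity weights, the algorithm converges strongly for all $k,\rho\in[0,1)$. Without damping, and with regular viscosity weights, it converges for all data if and only if $k^2+\rho^2<1$. Outside this disc we find the exact amount of damping needed. For an individual affine contraction of the whole space, we determine the critical value of $k$ and the critical damping. We also show that a contraction of the whole space makes the undamped algorithm converge for every $k$, all remaining data and all regular weights if and only if it is a gradient.

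## 1. Introduction

Throughout, $C$ is a nonempty closed convex set, possibly unbounded, in a real Hilbert space $H$, and $P_C$ is the nearest point projection. A $\rho$-contraction is a mapping with Lipschitz constant at most $\rho<1$. A mapping $F:C\to H$ is $\alpha$-inverse strongly monotone ($\alpha$-ism), where $\alpha>0$, if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ on $C$. For $k\in[0,1)$, a mapping $S:C\to C$ is a $k$-strict pseudocontraction if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.\tag{1.1}$$

We call $Q:C\to C$ a *gradient* if some $\psi:C\to\mathbf R$ satisfies $\psi(y)-\psi(x)=\int_0^1\langle Q(x+t(y-x)),y-x\rangle\,dt$ for all $x,y\in C$.

Let $\Omega$ be the set of minimizers over $C$ of a differentiable convex function $f$. To approximate a point of $\Omega$ in norm, Xu [2] combined gradient projection with a contraction:

$$x_{n+1}=\alpha_nQx_n+(1-\alpha_n)P_C(x_n-\lambda_n\nabla f(x_n)).\tag{1.2}$$

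The generalized mixed equilibrium problem [3] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.3}$$

We write GMEP for its solution set. By *data* we mean objects satisfying the following assumptions.

- **(D1)** The bifunction $\Theta:C\times C\to\mathbf R$ vanishes on the diagonal and satisfies $\Theta(x,y)+\Theta(y,x)\le0$. It is weakly upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. The function $\varphi:C\to\mathbf R$ is convex and lower semicontinuous.
- **(D2)** Either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.
- **(D3)** $F$ is $\alpha$-ism and $\nabla f$ is $(1/L)$-ism on $C$.
- **(D4)** $S:C\to C$ is a $k$-strict pseudocontraction, $Q:C\to C$ is a $\rho$-contraction, and $\Gamma:=\operatorname{Fix}(S)\cap\Omega\cap\mathrm{GMEP}\neq\emptyset$.

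The condition on $\nabla f$ is the form in which Lipschitz continuity is used in [1]. It holds when $f$ is convex with an $L$-Lipschitz gradient on $H$ [4]. We denote by $x^*$ the unique fixed point of $P_\Gamma Q$.

Ceng and Wen [1] extended (1.2) as follows. Starting from $x_0\in C$, find $z_n\in C$ and then $v_n,y_n,x_{n+1}$ from

$$\begin{aligned}
&\Theta(z_n,y)+\varphi(y)-\varphi(z_n)+\langle Fx_n,y-z_n\rangle+\tfrac1{r_n}\langle y-z_n,z_n-x_n\rangle\ge0,\quad\forall y\in C,\\
&v_n=P_C(z_n-\lambda_n\nabla f(z_n)),\qquad y_n=\alpha_nQx_n+(1-\alpha_n)v_n,\\
&x_{n+1}=\beta_nx_n+\gamma_nv_n+\delta_nSy_n.
\end{aligned}\tag{1.4}$$

Here $\lambda_n\in(0,2/L]$, $r_n\in(0,2\alpha]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$. We shall use these conditions:

- **(C1)** $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$ and $0<\liminf r_n\le\limsup r_n<2\alpha$;
- **(C2)** $\beta_n+\gamma_n+\delta_n=1$, $(\gamma_n+\delta_n)k\le\gamma_n$ and $\liminf\delta_n>0$;
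- **(C3)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C4)** $\sum|\alpha_{n+1}-\alpha_n|<\infty$, or $\alpha_{n+1}-\alpha_n=o(\alpha_n)$.

Weights satisfying the classical condition (C4) (see [5, 6]) are called *regular*.

**Theorem 1.1** (see [1, Theorem 3.2]). *Assume (D1)–(D4) and (C1)–(C3), with $C$ bounded and $0<\liminf\beta_n\le\limsup\beta_n<1$. Suppose that the successive differences of $\lambda_n$, $r_n$ and $\gamma_n/(1-\beta_n)$ tend to zero, and that*

$$\rho<\tfrac12,\qquad\gamma_n<(1-2\rho)\delta_n.\tag{1.5}$$

*Then $x_n,y_n,z_n\to x^*$ in norm.*

Together with (C2), condition (1.5) forces $k<(1-2\rho)/(2-2\rho)$. This condition and the last line of (1.4) go back to Yao, Liou and Kang [7]. An earlier scheme with a constant anchor inside a nonexpansive mapping is due to S. Takahashi and W. Takahashi [8].

Such a restriction is unusual. The viscosity method of Moudafi [9] and Xu [6] allows every $\rho<1$. Moreover, for schemes $x_{n+1}=\alpha_nQx_n+(1-\alpha_n)S_nx_n$ with nonexpansive $S_n$, Suzuki [10] showed that convergence for constant anchors implies convergence for all contractions; see also [11]. One might therefore expect any relation between $k$ and $\rho$ in (1.4) to be an artifact of the proof.

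We show that the answer depends on the *damping*

$$\varepsilon_n:=1-\frac{\delta_n}{1-k}.\tag{1.6}$$

The inequality $(\gamma_n+\delta_n)k\le\gamma_n$ says exactly that $\varepsilon_n\ge\beta_n$. The *undamped* algorithm has $\varepsilon_n=0$, which gives $S$ the largest weight allowed by (C2):

$$x_{n+1}=kv_n+(1-k)S\big(\alpha_nQx_n+(1-\alpha_n)v_n\big).\tag{1.7}$$

It contains (1.2) as a special case. Under (D1)–(D4) and (C1)–(C3) we prove the following.

- (i) If $\alpha_n/\varepsilon_n\to0$, then (1.4) converges strongly for all $k,\rho\in[0,1)$. In particular, Theorem 1.1 needs neither (1.5), nor boundedness of $C$, nor its three conditions on differences (Theorem 3.2).
- (ii) For regular weights, (1.7) converges for all data if and only if $k^2+\rho^2<1$. When $k^2+\rho^2\ge1$, the damping $\varepsilon_n=c\alpha_n$ restores convergence for all data if and only if
$$c>c^*(k,\rho):=\frac{k\big(k-\sqrt{1-\rho^2}\big)}{1-k}\tag{1.8}$$
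(Corollary 4.2).
- (iii) For regular weights and a fixed affine contraction of $C=H$, $\dim H\ge2$, the critical $k$ and the critical damping are given by a restricted numerical range (Corollary 3.5 and Theorem 4.3). Here we do not decide what happens at the critical value itself.
- (iv) A contraction of $C=H$ makes (1.7) converge for every $k$, all remaining data and all regular weights if and only if it is a gradient (Corollary 4.4).

Statement (i) is in the spirit of the results of Chidume and Chidume [12] and Suzuki [13] on averaged Halpern iterations. Statements (ii)–(iv) are the main contribution, and we know of no earlier necessary condition linking $k$ and $\rho$ in these schemes.

The source of the obstruction is visible in (1.7). With the nonexpansive mapping $N=kI+(1-k)S$, it reads $x_{n+1}=Ny_n-k\alpha_n(Qx_n-v_n)$. The viscosity correction is added before $N$ acts, and part of it is subtracted afterwards. If $N$ is a plane rotation, this can turn the correction by the angle $\arcsin k$, and $Q$ can turn it by a further $\arcsin\rho$. The sum is less than $\pi/2$ exactly when $k^2+\rho^2<1$.

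Angle conditions of this kind are known in control theory as small phase conditions; see, for example, [14]. We also borrow two ideas from that field: storage functions [15], and the use of the potential of a monotone gradient as such a function [16].

## 2. Preliminaries

We put

$$N=kI+(1-k)S,\qquad G=I-Q.$$

Inequality (1.1) is equivalent to nonexpansiveness of $N$, and also to $I-S$ being $((1-k)/2)$-ism [17]. Clearly $\operatorname{Fix}(N)=\operatorname{Fix}(S)$ and $\langle Gx-Gy,x-y\rangle\ge(1-\rho)\|x-y\|^2$.

**Lemma 2.1** (see [18] and [1, Lemma 2.1]). *Under (D1) and (D2), for $x\in H$ and $r>0$ exactly one point $z=T_rx\in C$ satisfies $\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

Set $U_r=T_r(I-rF)$ and $V_\lambda=P_C(I-\lambda\nabla f)$. Then $z_n=U_{r_n}x_n$ and $v_n=V_{\lambda_n}z_n$, while $\operatorname{Fix}(U_r)=\mathrm{GMEP}$ and $\operatorname{Fix}(V_\lambda)=\Omega$. The next estimates are standard.

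**Lemma 2.2.** *For $r,s\in(0,2\alpha)$, the mapping $U_r$ is nonexpansive, and for $x\in C$ and $p\in\mathrm{GMEP}$,*

$$\|U_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-U_rx\|^2,\qquad\|x-U_rx\|\le\max\Big\{1,\frac rs\Big\}\|x-U_sx\|.$$

*The same holds for $V_\lambda$, with $1/L$ and $\Omega$ in place of $\alpha$ and GMEP.*

*Proof.* Both $T_r$ and $I-rF$ are nonexpansive. Put $u=x-U_rx$ and $w=r(Fx-Fp)$. Firm nonexpansiveness and (D3) give

$$\|U_rx-p\|^2\le\|x-p\|^2-(2\alpha/r-1)\|w\|^2-\|u-w\|^2.$$

Maximizing over $w$ yields the first estimate.

Put $u'=x-U_sx$. Test the inequalities defining $U_rx$ and $U_sx$ at each other's solutions and add them. This gives $\langle u-u',u/r-u'/s\rangle\le0$. Hence $(\|u\|-\|u'\|)(\|u\|/r-\|u'\|/s)\le0$, which implies the second estimate. For $V_\lambda$, take $\Theta=0$, $\varphi=0$ and $F=\nabla f$. $\square$

**Lemma 2.3** (see [19] and [6]). *Let $T:C\to C$ be nonexpansive with a fixed point, and let $u\in C$. The solutions of $q_t=tu+(1-t)Tq_t$ converge in norm to $P_{\operatorname{Fix}(T)}u$ as $t\downarrow0$.*

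**Lemma 2.4.** *Assume (C3). Let $a,b>0$, and let $s_n\ge0$ be summable. If $t_n\ge0$ and $t_{n+1}\le(1+s_n-a\alpha_n)t_n+b\alpha_n$ for large $n$, then $\limsup t_n\le b/a$.*

*Proof.* Eventually $t_{n+1}\le(1+s_n)\max\{t_n,b/a\}$, so $t_n$ is bounded by some $M$. Then $u_n=\max\{t_n-b/a,0\}$ eventually satisfies $u_{n+1}\le(1-a\alpha_n)u_n+Ms_n$. Thus $\limsup u_n\le M\sum_{j\ge m}s_j$ for every large $m$. $\square$

For the results on an individual contraction, let $C=H$ and $\dim H\ge2$. An orthonormal pair $u_1,u_2$ defines mappings $\iota:\mathbf C\to H$ and $\Pi:H\to\mathbf C$ by

$$\iota\xi=(\operatorname{Re}\xi)u_1+(\operatorname{Im}\xi)u_2,\qquad\Pi x=\langle x,u_1\rangle+i\langle x,u_2\rangle.$$

Let $W(Q)$ be the set of all circle means

$$w=\frac1{2\pi}\int_0^{2\pi}\frac{\Pi G\big(p+\iota(se^{it})\big)}{se^{it}}\,dt,\tag{2.1}$$

taken over all $p\in H$, $s>0$ and orthonormal pairs. The circulation of $G$ around the circle in (2.1) is $2\pi s^2\operatorname{Im}w$. Subtracting $Gp$ from $G$ does not change the integral, so $|w-1|\le\rho$. Define

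$$k(Q)=\inf_{w\in W(Q)}\frac{\operatorname{Re}w}{|w|},\qquad c(Q,k)=\sup_{w\in W(Q)}\frac{k^2|w|^2-(\operatorname{Re}w)^2}{2(1-k)\operatorname{Re}w}.\tag{2.2}$$

Then $c(Q,k)$ has the sign of $k-k(Q)$. We shall use the identity

$$(c+\operatorname{Re}w)^2-|c+kw|^2=2(1-k)c\operatorname{Re}w+(\operatorname{Re}w)^2-k^2|w|^2,\quad c\in\mathbf R.\tag{2.3}$$

## 3. Strong Convergence Theorem

In this section (D1)–(D4) hold. We write

$$p=x^*,\qquad b=Qp-p,\qquad R(x)=(1+\|x-p\|^2)^{1/2}.$$

Let $\mathcal P$ be the vector space of functions $\Phi:C\to\mathbf R$ such that, for some $K$,

$$|\Phi(x)-\Phi(y)|\le K(R(x)+R(y))\|x-y\|,\quad\forall x,y\in C.$$

Its members are $O(R^2)$. It contains the inner product of any two Lipschitz mappings, and it is stable under $\Phi\mapsto\Phi\circ N$. For $c\ge0$ put

$$\ell_c(x)=\big\langle Gx-Gp,\,(x-p)-k(Nx-p)\big\rangle+\frac c2\|x-Nx\|^2.$$

We say that *condition $(\mathrm P_c)$* holds if there are $\mu>0$ and $\Phi\in\mathcal P$ with

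$$\ell_c(x)\ge\mu\|x-p\|^2+\Phi(x)-\Phi(Nx),\quad\forall x\in C.\tag{3.1}$$

This condition persists when $c$ increases.

The following lemma replaces the usual argument through asymptotic regularity and weak cluster points.

**Lemma 3.1.** *Let $U=U_\alpha$ and $V=V_{1/L}$. For every $\eta>0$ there are $K>0$ and $\Psi\in\mathcal P$ such that, for all $x\in C$,*

$$\langle b,(x-p)-k(Nx-p)\rangle\le\eta R(x)^2+KR(x)\big(\|x-Ux\|+\|x-Vx\|\big)+\Psi(x)-\Psi(Nx).$$

*Proof.* The nonexpansive mappings $N,U,V$ have a common fixed point, so their mean $T$ has fixed point set $\Gamma$. Apply Lemma 2.3 with $u=Qp$; then $q=q_t\to p$. With $b'=Qp-q$ and $s=(1-t)/(3t)$ we have

$$b'=s\big[(q-Nq)+(q-Uq)+(q-Vq)\big].$$

Fix $t$ so small that, for all $x\in C$,

$$\langle b,x-p\rangle-\langle b',x-q\rangle=\langle q-p,x-p\rangle+\langle b',q-p\rangle\le\eta R(x)^2.$$

Monotonicity of $I-U$ gives $\langle q-Uq,x-q\rangle\le\|x-Ux\|\,\|x-q\|$, and likewise for $V$. Moreover,

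$$2\langle q-Nq,x-q\rangle\le\|x-Nq\|^2-\|x-q\|^2\le\|x-Nq\|^2-\|Nx-Nq\|^2.$$

Since $(x-p)-k(Nx-p)=(1-k)(x-p)+k(x-Nx)$, the lemma holds with

$$\Psi(x)=\tfrac12(1-k)s\|x-Nq\|^2+k\langle b,x\rangle.\qquad\square$$

**Theorem 3.2.** *Assume (D1)–(D4) and (C1)–(C3), together with one of the following:*

- (a) *$\varepsilon_n>0$ for large $n$, and $\alpha_n/\varepsilon_n\to0$;*
- (b) *(C4) holds, and there is $c\ge0$ such that $(\mathrm P_c)$ holds and $\varepsilon_n\ge c\alpha_n$ for large $n$.*

*Then, for every $x_0\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of (1.4) converge strongly to $x^*$.*

*Proof.* All estimates are for large $n$, and $K,K'$ denote constants independent of $n$. Put $\theta_n=1-\varepsilon_n$ and $\tau_n=1-\beta_n$. By (C2), $\tau_n\ge\theta_n\ge\theta$ for some $\theta>0$. Write

$$\begin{gathered}
e_n=x_n-p,\quad d_n=x_n-v_n,\quad w_n=Qx_n-v_n,\quad h_n=y_n-Ny_n,\quad a_n=x_n-Nx_n,\\
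R_n=R(x_n),\quad D_n=\|x_n-z_n\|+\|z_n-v_n\|,\quad E_n=D_n+\varepsilon_n\|h_n\|+\alpha_nR_n.
\end{gathered}$$

The norms of these five vectors, as well as $D_n$, $E_n$ and $R_{n+1}$, are at most $KR_n$. By Lemma 2.2 and (C1), there is $\sigma>0$ with

$$\|v_n-p\|^2\le\|e_n\|^2-2\sigma D_n^2.\tag{3.2}$$

The last line of (1.4) can be written as

$$x_{n+1}=x_n-\tau_nd_n+\theta_n\big((1-k)\alpha_nw_n-h_n\big).\tag{3.3}$$

Since $\|x_n-y_n\|\le D_n+\alpha_n\|w_n\|$, it follows that

$$\|a_n-h_n\|\le KE_n,\qquad\|x_{n+1}-Nx_n\|\le KE_n.\tag{3.4}$$

Finally, set

$$\Delta_n=\theta_n\Big(\sigma D_n^2+\frac{\sigma\varepsilon_n}{\sigma+\varepsilon_n}\|h_n\|^2\Big).$$

Then $D_n^2+\varepsilon_n\|h_n\|^2\le K\Delta_n$. By Young's inequality, for any $K$ and $\eta>0$ there is $K'$ with

$$K\alpha_nR_nE_n\le\eta\Delta_n+K'\alpha_n^2R_n^2.\tag{3.5}$$

The rest of the argument has four steps.

*Step 1.* We show that

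$$\|e_{n+1}\|^2\le\|e_n\|^2-\Delta_n-2\theta_n\alpha_n\langle Gx_n,(1-k)e_n+ka_n\rangle+K\alpha_nR_nE_n.\tag{3.6}$$

Let $u_n=e_n-\tau_nd_n=(y_n-p)-\alpha_nw_n+\beta_nd_n$. Expanding (3.3) gives

$$\begin{aligned}
\|e_{n+1}\|^2={}&\|u_n\|^2-2\theta_n\langle y_n-p,h_n\rangle+\theta_n^2\|h_n\|^2-2\theta_n\beta_n\langle d_n,h_n\rangle\\
&+2\theta_n\alpha_n\big\langle w_n,(1-k)u_n+(k+(1-k)\varepsilon_n)h_n\big\rangle+\delta_n^2\alpha_n^2\|w_n\|^2.
\end{aligned}\tag{3.7}$$

From $\|Ny_n-p\|\le\|y_n-p\|$ we get $2\langle y_n-p,h_n\rangle\ge\|h_n\|^2$. By (3.2),

$$\begin{aligned}
\|u_n\|^2&=\beta_n\|e_n\|^2+\tau_n\|v_n-p\|^2-\beta_n\tau_n\|d_n\|^2\\
&\le\|e_n\|^2-\theta_n\big(\sigma D_n^2+(\sigma+\beta_n)\|d_n\|^2\big).
\end{aligned}$$

Since $\beta_n\le\varepsilon_n$, we also have

$$-(\sigma+\beta_n)\|d_n\|^2-2\beta_n\langle d_n,h_n\rangle\le\frac{\beta_n^2}{\sigma+\beta_n}\|h_n\|^2\le\frac{\varepsilon_n^2}{\sigma+\varepsilon_n}\|h_n\|^2.$$

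So the first line on the right of (3.7) is at most $\|e_n\|^2-\Delta_n$. In the second line, use $w_n=-Gx_n+d_n$, $\|u_n-e_n\|\le D_n$ and (3.4). This gives (3.6).

*Step 2.* Fix $\eta\in(0,1)$; from now on $K$ and $K'$ may depend on $\eta$. With $\Psi$ from Lemma 3.1, we show that

$$\begin{aligned}
\|e_{n+1}\|^2\le{}&\|e_n\|^2-\Delta_n-2\theta_n\alpha_n\ell_0(x_n)+2\theta_n\alpha_n\big(\Psi(x_n)-\Psi(Nx_n)\big)\\
&+2\eta\alpha_nR_n^2+K\alpha_nR_nE_n.
\end{aligned}\tag{3.8}$$

Lemma 2.2 and (C1) give $\|x_n-Ux_n\|\le KD_n$ and

$$\|x_n-Vx_n\|\le2\|x_n-z_n\|+\|z_n-Vz_n\|\le KD_n.$$

Now insert $-Gx_n=b-(Gx_n-Gp)$ in (3.6) and apply Lemma 3.1.

*Step 3.* We find $\nu,K_0>0$ independent of $\eta$, a function $\Xi\in\mathcal P$ and a summable sequence $s_n\ge0$ such that $t_n:=R_n^2+2\alpha_n\Xi(x_n)$ satisfies

$$t_{n+1}\le t_n-\nu\alpha_n\|e_n\|^2+(K_0\eta\alpha_n+s_n)R_n^2.\tag{3.9}$$

In case (a), we use

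$$\ell_0(x_n)\ge(1-k)(1-\rho)\|e_n\|^2-KR_n\|a_n\|,\qquad|\Psi(x_n)-\Psi(Nx_n)|\le KR_n\|a_n\|.$$

By (3.4) and Young's inequality,

$$K\alpha_nR_n(\|a_n\|+E_n)\le\Delta_n+K'\frac{\alpha_n^2}{\varepsilon_n}R_n^2\le\Delta_n+\eta\alpha_nR_n^2.$$

Hence (3.8) gives (3.9) with $\Xi=0$, $s_n=0$, $K_0=3$ and $\nu=2\theta(1-k)(1-\rho)$.

In case (b), we have $\sigma\varepsilon_n/(\sigma+\varepsilon_n)\ge c\alpha_n-c^2\alpha_n^2/\sigma$. With (3.4), this gives $\Delta_n\ge c\theta_n\alpha_n\|a_n\|^2-K\alpha_nR_nE_n$. As $\|a_n\|\le2R_n$, we obtain

$$\Delta_n\ge\eta\Delta_n+c\theta_n\alpha_n\|a_n\|^2-4c\eta\alpha_nR_n^2-K\alpha_nR_nE_n.$$

Insert this in (3.8) and use (3.1). With $\Xi=\Psi-\Phi$ and $\nu=2\theta\mu$, the result is

$$\begin{aligned}
\|e_{n+1}\|^2\le{}&(1-\nu\alpha_n)\|e_n\|^2+2\theta_n\alpha_n\big(\Xi(x_n)-\Xi(Nx_n)\big)\\
&+(2+4c)\eta\alpha_nR_n^2-\eta\Delta_n+K\alpha_nR_nE_n.
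\end{aligned}$$

The quantity $\theta_n(\Xi(x_n)-\Xi(Nx_n))$ differs from $\Xi(x_n)-\Xi(x_{n+1})$ by at most

$$KR_n\big(\varepsilon_n\|a_n\|+\|x_{n+1}-Nx_n\|\big)\le K'R_nE_n.$$

Using (3.5) and $|\Xi(x_{n+1})|\le KR_n^2$, we get

$$t_{n+1}\le t_n-\nu\alpha_n\|e_n\|^2+\big((2+4c)\eta\alpha_n+K\alpha_n^2+K|\alpha_{n+1}-\alpha_n|\big)R_n^2.$$

By (C3) and (C4), this implies (3.9) with $K_0=3+4c$.

*Step 4.* We conclude that $x_n\to p$.

Take $\eta<\nu/K_0$. Since $\Xi=O(R^2)$, we have $t_n/R_n^2\to1$. As $\|e_n\|^2=R_n^2-1$, inequality (3.9) yields

$$t_{n+1}\le\Big(1+2s_n-\frac{\nu-K_0\eta}{1+\eta}\alpha_n\Big)t_n+\nu\alpha_n.$$

Lemma 2.4 gives $\limsup R_n^2\le\nu(1+\eta)/(\nu-K_0\eta)$. Letting $\eta\downarrow0$ shows that $x_n\to p$. Finally, $\|v_n-p\|\le\|z_n-p\|\le\|x_n-p\|$ and $y_n-v_n\to0$. $\square$

Case (a) applies whenever $\liminf\beta_n>0$, so it contains Theorem 1.1. We now verify $(\mathrm P_c)$ in three situations.

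**Corollary 3.3.** *Assume (D1)–(D4) and (C1)–(C4). Suppose that $k^2+\rho^2<1$, or that $\varepsilon_n\ge c\alpha_n$ for large $n$ with some $c>c^*(k,\rho)$. Then $x_n,y_n,z_n\to x^*$ in norm.*

*Proof.* If $k^2+\rho^2<1$, take $c=0$ and $u=1$. Otherwise $k>0$ and $c>c^*\ge0$, and we take $u=1+c/k$. Put $e=x-p$ and $e'=Nx-p$. Then

$$\langle Qx-Qp,e-ke'\rangle\le\frac{\rho^2}{2u}\|e\|^2+\frac u2\|e-ke'\|^2.$$

When this is inserted in $\ell_c(x)$, the terms in $\langle e,e'\rangle$ cancel, because $uk=k+c$. What remains is

$$\ell_c(x)\ge\mu\|e\|^2+\frac{uk^2-c}2\big(\|e\|^2-\|e'\|^2\big),\qquad\mu=\frac{1-\rho^2-(1-(1-k)u)^2}{2u}.$$

In the first case, $\mu=(1-\rho^2-k^2)/2>0$. In the second case, $1-(1-k)u$ decreases strictly in $c$ and equals $\sqrt{1-\rho^2}$ at $c=c^*$. So $\mu>0$ for $c$ slightly above $c^*$, and therefore $(\mathrm P_c)$ holds for all $c>c^*$. Apply Theorem 3.2(b). $\square$

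**Corollary 3.4.** *Assume (D1)–(D4) and (C1)–(C4). If $Q$ is a gradient, then $x_n,y_n,z_n\to x^*$ in norm, for any $k,\rho\in[0,1)$.*

*Proof.* The monotone mapping $x\mapsto Gx-Gp$ has the potential $\psi_0(x)=\frac12\|x\|^2-\psi(x)-\langle Gp,x\rangle$, which lies in $\mathcal P$. Monotonicity gives $\langle Gx-Gp,x-Nx\rangle\ge\psi_0(x)-\psi_0(Nx)$. Hence

$$\ell_0(x)\ge(1-k)(1-\rho)\|x-p\|^2+k\psi_0(x)-k\psi_0(Nx).$$

This is $(\mathrm P_0)$, and Theorem 3.2(b) applies. $\square$

For affine $Q$, the exact constant requires information about whole orbits of $N$. We use the fact that, on average, they behave like orbits of an isometry.

**Corollary 3.5.** *Assume (D1)–(D4) and (C1)–(C4), with $C=H$, $\dim H\ge2$ and $Q$ affine. Suppose that $\varepsilon_n\ge c\alpha_n$ for large $n$, where $c\ge0$ and $c>c(Q,k)$. Then $x_n,y_n,z_n\to x^*$ in norm. In particular, no damping is needed if $k<k(Q)$.*

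*Proof.* We verify $(\mathrm P_c)$. Let $A$ be the linear part of $G$. On the complexification of $H$, let $\langle\cdot,\cdot\rangle$ be the Hermitian extension of the inner product, linear in the first variable, and let $[\cdot,\cdot]$ be the bilinear extension. Evaluating (2.1) gives $w=\langle A\xi,\xi\rangle$ with $\xi=(u_1-iu_2)/\sqrt2$. Thus

$$W(Q)=\{\langle A\xi,\xi\rangle:\ \|\xi\|=1,\ [\xi,\xi]=0\}.\tag{3.10}$$

By (2.3) and $|w-1|\le\rho$, there is $\mu\in(0,(1-k)(1-\rho)/2]$ with $c+\operatorname{Re}w-|c+kw|\ge\mu$ on $W(Q)$. For real $\omega$ put

$$B_\omega(\xi)=\operatorname{Re}\big((1-ke^{-i\omega})\langle A\xi,\xi\rangle\big)+\big(c(1-\cos\omega)-\mu\big)\|\xi\|^2.$$

*Step 1.* We show that, with $K$ independent of $\omega$ and $\xi$,

$$B_\omega(\xi)\ge-K\,|1-e^{2i\omega}|\,|[\xi,\xi]|.\tag{3.11}$$

By the choice of $\mu$, $B_\omega(\xi)\ge0$ when $[\xi,\xi]=0$. Multiply a general $\xi\ne0$ by a unimodular scalar so that $[\xi,\xi]\ge0$. Then $\xi=\xi_1+i\xi_2$ with real vectors $\xi_1\perp\xi_2$ and $\|\xi_1\|\ge\|\xi_2\|$. The vector $\xi'=(\|\xi_2\|/\|\xi_1\|)\xi_1+i\xi_2$ satisfies

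$$[\xi',\xi']=0,\qquad\|\xi'\|\le\|\xi\|,\qquad\|\xi-\xi'\|\,\|\xi\|\le[\xi,\xi].$$

Hence $B_\omega(\xi)\ge-K|[\xi,\xi]|$, which gives (3.11) when $|\sin\omega|\ge\mu/2$. When $|\sin\omega|<\mu/2$, we have directly

$$B_\omega(\xi)\ge\big((1-k)(1-\rho)-2|\sin\omega|-\mu\big)\|\xi\|^2\ge0.$$

*Step 2.* Let $m(x)=\ell_c(x)-\mu\|x-p\|^2$. We find an integer $J$ such that

$$\frac1J\sum_{n=0}^{J-1}m(N^nx)\ge-\frac\mu2\|x-p\|^2,\quad\forall x\in H.\tag{3.12}$$

We may assume $x\ne p$. Put $o_n=(N^nx-p)/\|x-p\|$ and $m_n=m(N^nx)/\|x-p\|^2$. Then $\|o_n\|\le1$ and $|m_n|\le K$. For an integer $M\ge1$, let

$$X_n(\omega)=\sum_{j=0}^{M-1}e^{-ij\omega}o_{n+j}.$$

In this step the constants do not depend on $x,n,M$ or $J$. Parseval's identity gives

$$\sum_{j=0}^{M-1}m_{n+j}\ge\frac1{2\pi}\int_0^{2\pi}B_\omega(X_n(\omega))\,d\omega-K,\qquad\frac1{2\pi}\int_0^{2\pi}\|X_n(\omega)\|\,d\omega\le\sqrt M,\tag{3.13}$$

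where $K$ accounts for the terms at the two ends of the sum. Next let

$$\kappa_n=\sum_{j,l=0}^{M-1}\big|\langle o_{n+1+j},o_{n+1+l}\rangle-\langle o_{n+j},o_{n+l}\rangle\big|.$$

Both $\|o_{n+j}\|$ and $\|o_{n+j}-o_{n+l}\|$ are nonincreasing in $n$. By polarization, $\sum_n\kappa_n\le3M^2$. Furthermore,

$$\|X_{n+1}-e^{i\omega}X_n\|\le2,\qquad\big|[X_{n+1},X_{n+1}]-[X_n,X_n]\big|\le\kappa_n.$$

These two bounds imply

$$|1-e^{2i\omega}|\,|[X_n,X_n]|\le4\|X_n\|+4+\kappa_n.$$

By (3.11) and (3.13), $\sum_{j<M}m_{n+j}\ge-K(\sqrt M+\kappa_n)$. Sum over $n<J$ and divide by $MJ$. For $j<M$, the sums $\sum_{n<J}m_{n+j}$ and $\sum_{n<J}m_n$ differ by at most $KM$, so

$$\frac1J\sum_{n<J}m_n\ge-K\Big(\frac1{\sqrt M}+\frac MJ\Big).$$

Choosing first $M$ and then $J$ large proves (3.12).

*Step 3.* The function $\Phi=\sum_{n<J}(1-(n+1)/J)\,m\circ N^n$ lies in $\mathcal P$, and

$$\Phi-\Phi\circ N=m-\frac1J\sum_{n<J}m\circ N^n.$$

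So (3.12) gives (3.1) with $\mu/2$ in place of $\mu$, and Theorem 3.2(b) applies. $\square$

## 4. Sharpness of the Conditions

In all examples we take $\Theta=0$, $\varphi=0$, $F=0$ and $f=0$. Then (D1)–(D3) hold, $z_n=v_n=x_n$, and (1.4) becomes

$$x_{n+1}=(1-\delta_n)x_n+\delta_nSy_n=\varepsilon_nx_n+\theta_nN(x_n-\alpha_nGx_n)+k\theta_n\alpha_nGx_n,\tag{4.1}$$

where $\theta_n=1-\varepsilon_n$. If $\alpha_n,\varepsilon_n\to0$, any limit of (4.1) is a fixed point of $S$.

**Theorem 4.1.** *Let $k,\rho\in[0,1)$ and $k^2+\rho^2\ge1$. There are a closed disc $C\subset\mathbf R^2$ centered at $0$, a linear $\rho$-contraction $Q:C\to C$ and a $k$-strict pseudocontraction $S:C\to C$ with $\operatorname{Fix}(S)=\{0\}$ that have the following property. Whenever (C2) and (C3) hold and $\varepsilon_n\le c^*(k,\rho)\alpha_n$ for large $n$, the sequence (4.1) fails to converge for every $x_0\ne0$.*

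*Proof.* Identify $\mathbf R^2$ with $\mathbf C$. Put $s=\sqrt{1-\rho^2}\in(0,k]$ and $c=c^*(k,\rho)\ge0$, so that $k+c=k(1-s)/(1-k)$. Let

$$t=\frac{(1-k)s}{k+c}\in(0,1),\qquad\zeta=1-t+i\sqrt{t(2-t)}.$$

Then $|\zeta|=1$ and $|1-k\zeta|^2=(1-k)^2+2kt=(1-k)^2(1+s)/(1-s)$. Therefore

$$\rho|1-k\zeta|=(1-k)(1+s)=1-k\operatorname{Re}\zeta+ct.\tag{4.2}$$

Define $Qx=qx$, where $q=\rho(1-k\zeta)/|1-k\zeta|$.

*Step 1.* We construct $S$ so that $Ny=\zeta y$ near $0$.

Let $a=(1-k)/(1-\zeta)$. Then $\operatorname{Re}a=(1-k)/2$ and $\operatorname{Im}a>0$. Let $\nu(y)$ be the least $\nu\ge0$ with $|a+\nu|\ge|y|$, and put

$$Ay=\frac y{a+\nu(y)},\qquad S=I-A.$$

We have $|Ay|\le1$, with equality if $\nu(y)>0$. So $y-aAy=\nu(y)Ay$ lies in the normal cone of the unit disc at $Ay$. Monotonicity of the normal cone shows that $A$ is $((1-k)/2)$-ism. Hence $S$ satisfies (1.1). Also $\operatorname{Fix}(S)=\{0\}$, and $Ny=\zeta y$ for $|y|\le|a|$.

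If $|y|\ge|a|+1$, then $\nu(y)\ge1$ and so $|Sy|\le|y|$. In all cases $|Sy|\le|y|+1$. Thus $S$ maps $C=\{|y|\le|a|+2\}$ into itself.

*Step 2.* No iterate equals $0$.

We have $x_{n+1}=(1-\delta_n+\delta_n\kappa_n)x_n$, where

$$\kappa_n=\Big(1-\frac1{a+\nu(y_n)}\Big)(1-\alpha_n+\alpha_nq).$$

The two factors are nonzero, with arguments in $(0,\pi)$ and $(-\pi/2,0]$, respectively. So $\kappa_n\notin(-\infty,0]$, and $x_n\ne0$ implies $x_{n+1}\ne0$.

*Step 3.* The sequence does not tend to $0$.

Suppose that it does. For large $n$, (4.1) then reads $x_{n+1}=\Lambda_nx_n$ with

$$\Lambda_n=\varepsilon_n+\theta_n\zeta+\theta_n\alpha_n(k-\zeta)(1-q).$$

By (4.2) and $c\alpha_n\ge\varepsilon_n$,

$$\operatorname{Re}(\bar\zeta\Lambda_n)=1+t(c\theta_n\alpha_n-\varepsilon_n)\ge1-t\varepsilon_n^2,\qquad\operatorname{Im}(\bar\zeta\Lambda_n)=-(\varepsilon_n+k\theta_n\alpha_n)\operatorname{Im}\zeta.$$

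Consequently,

$$|\Lambda_n|^2\ge1+t\big[(2-t)(\varepsilon_n+k\theta_n\alpha_n)^2-2\varepsilon_n^2\big].$$

If $c=0$, then $\varepsilon_n=0$ and the bracket is nonnegative. If $c>0$, then $t\le k/(k+c)$ gives $2-t\ge2c/(k+c)$. Once $\theta_n\ge1/2$, we also have $(\varepsilon_n+k\theta_n\alpha_n)^2\ge\varepsilon_n^2(1+k/c)$, so the bracket is again nonnegative. Thus $|x_n|$ is eventually nondecreasing and tends to $0$, contrary to Step 2. $\square$

Corollary 3.3 and Theorem 4.1 together answer the question raised in the introduction.

**Corollary 4.2.** *Fix $k,\rho\in[0,1)$, $\alpha,L>0$, $c\ge0$, and parameters satisfying (C1)–(C4) with $\varepsilon_n=c\alpha_n$ for large $n$. Algorithm (1.4) converges strongly to $x^*$ for all data satisfying (D1)–(D4) and all starting points if and only if*

$$k^2+\rho^2<1\qquad\text{or}\qquad c>\frac{k\big(k-\sqrt{1-\rho^2}\big)}{1-k}.$$

*For the undamped algorithm (1.7), the condition is $k^2+\rho^2<1$.*

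The next theorem shows that the constants in Corollary 3.5 are exact for each affine $Q$. It applies to nonlinear contractions as well.

**Theorem 4.3.** *Let $C=H$ with $\dim H\ge2$, let $Q$ be a contraction of $H$, let $k\in[0,1)$, and let $0\le c<c(Q,k)$. There are an affine $k$-strict pseudocontraction $S$ with exactly one fixed point, and a point $x_0$, such that (4.1) fails to converge with*

$$\alpha_n=\frac1{n+n_0},\qquad\beta_n=0,\qquad\varepsilon_n=c\alpha_n$$

*for every sufficiently large $n_0$. In particular, if $k>k(Q)$, the undamped algorithm fails for some data.*

*Proof.* By (2.3), some circle mean $w$ satisfies $|c+kw|>c+\operatorname{Re}w$. Translate the center of its circle to $0$, and let $s,\iota,\Pi$ be as in (2.1). Choose a unimodular $\zeta$, not a root of unity, with

$$\operatorname{Re}\big(\bar\zeta(c+kw)\big)>c+\operatorname{Re}w.\tag{4.3}$$

Put $Nx=\iota(\zeta\Pi x)$, $S=(N-kI)/(1-k)$ and $x_0=\iota s$. Then $S$ is a $k$-strict pseudocontraction with $\operatorname{Fix}(S)=\{0\}$. Write $\xi_n=\Pi x_n$ and $x_n^\perp=x_n-\iota\xi_n$. The constants below do not depend on $n$ or $n_0$.

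*Step 1.* We reduce (4.1) to a recursion in the plane.

By (4.1), $\|x_{n+1}-Nx_n\|\le K_1\alpha_n(1+\|x_n\|)$. Take $n_0$ so large that $4K_1\alpha_0\le1$. If $\|x_n^\perp\|\le1+|\xi_n|$, then

$$1+|\xi_{n+1}|\ge(1-2K_1\alpha_n)(1+|\xi_n|),\qquad\|x_{n+1}^\perp\|\le4K_1\alpha_n(1+|\xi_{n+1}|).\tag{4.4}$$

By induction, (4.4) holds for all $n$. Since $G$ is Lipschitz and $\alpha_n\le2\alpha_{n+1}$, projecting (4.1) gives

$$\xi_{n+1}=\zeta\xi_n+\alpha_nY(\xi_n)+O\big(\alpha_n^2(1+|\xi_n|)\big),\tag{4.5}$$

where $Y(\xi)=c(1-\zeta)\xi+(k-\zeta)\Pi G(\iota\xi)$.

*Step 2.* We show that $\xi_n$ does not tend to $0$.

The function $\chi(\xi)=\operatorname{Re}\big(Y(\xi)\overline{\zeta\xi}\big)$ is locally Lipschitz. Its mean over $|\xi|=s$ is

$$s^2\big[\operatorname{Re}(\bar\zeta(c+kw))-c-\operatorname{Re}w\big],$$

which is positive by (4.3). The averages of a continuous function along an irrational rotation converge uniformly to its mean. Hence there are $J\ge1$ and $\kappa\in(0,s)$ with

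$$\sum_{j<J}\chi(\zeta^j\xi)\ge\kappa\quad\text{whenever }s-\kappa\le|\xi|\le s.$$

Suppose that $\xi_n$ lies in this annulus. For $j\le J$ we have $\xi_{n+j}=\zeta^j\xi_n+O(\alpha_n)$ and $\alpha_{n+j}=\alpha_n+O(\alpha_n^2)$. So, for large $n_0$, (4.5) yields

$$|\xi_{n+J}|^2\ge|\xi_n|^2+2\kappa\alpha_n-K\alpha_n^2\ge|\xi_n|^2.$$

If instead $|\xi_n|>s$, then (4.4) gives $|\xi_{n+J}|\ge s-\kappa$ for large $n_0$. Since $|\xi_0|=s$, induction shows that $|\xi_{jJ}|\ge s-\kappa$ for all $j$. $\square$

**Corollary 4.4.** *For a contraction $Q$ of $C=H$, the following are equivalent:*

- (a) *for every $k\in[0,1)$, all remaining data satisfying (D1)–(D4), all parameters satisfying (C1), (C3) and (C4), and all starting points, the undamped algorithm (1.7) converges strongly to $x^*$;*
- (b) *$Q$ is a gradient.*

*Proof.* Corollary 3.4 shows that (b) implies (a).

Assume (a). If $\dim H\le1$, every contraction is a gradient. Otherwise Theorem 4.3 gives $k(Q)=1$, so $W(Q)\subset\mathbf R$. On any affine plane, the tangential component of $G$ is then a Lipschitz field with zero circulation around every circle. By Green's formula and Lebesgue's differentiation theorem, its curl vanishes almost everywhere.

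Hence $G$, and therefore $Q$, has zero circulation around every triangle in $H$. Applied to the triangle with vertices $0,x,y$, this shows that $\psi(x)=\int_0^1\langle Q(tx),x\rangle\,dt$ is a potential of $Q$. $\square$

**Remark 4.5.** A gradient-projection operator need not be a safe choice of $Q$. On $\mathbf R^2$, let $g(x)=x_1^2+x_1x_2+x_2^2$ and $Q=P_{\mathbf R\times\{0\}}(I-\frac12\nabla g)$. Then $Qx=(-x_2/2,0)$, and (3.10) gives $W(Q)=\{1\pm i/4\}$. The critical value is therefore $k(Q)=4/\sqrt{17}$. It is less than $1$ although $Q^2=0$, and it exceeds the value $\sqrt3/2$ guaranteed by $\rho=1/2$ alone.

**Remark 4.6.** Condition (C4) cannot be omitted from Theorem 3.2(b), however large $c$ is. Take $C=\mathbf R$, $N=-I$, $Q\equiv1$, $\beta_n=0$ and $\varepsilon_n=c\alpha_n$, where $\alpha_n$ satisfies (C3) and vanishes for odd $n$. For even $n$, (4.1) gives

$$x_{n+2}=x_n-2c\alpha_nx_n+(1+k)\theta_n\alpha_n(1-x_n).$$

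Thus $x_{2j}\to(1+k)/(1+k+2c)$, whereas $x^*=0$. For Halpern's iteration, the insufficiency of (C3) alone was shown by Suzuki [20].
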